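\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Closed-Loop Demand Response with Uncertain Supply and Unequal Budgets: Uniqueness, Multiplicity, and PPAD-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-period demand response when the power available to utility companies is random and is learned over time. Users are price takers with shifted logarithmic utilities, budgets that must hold in every scenario, and no minimum energy requirement. In each period, two or more companies choose how much power to release, and prices clear the market. If supply is deterministic, or there is one budget class, or the companies are identical, then the subgame-perfect Stackelberg outcomes are exactly the market equilibria that sell all power. Such an equilibrium always exists. It is unique on every finite event tree if there are at most two budget classes, or if the richest class is at least a quarter of the population. Uniqueness fails in general. With identical companies, three classes, and three periods of unequal length, two equilibria can differ in a price by any factor, and neither count can be lowered. With many classes, clearing the market to inverse-polynomial accuracy is PPAD-hard when class sizes, period lengths, and the other data are written in binary. This holds with three periods, identical companies, and one utility function shared by all users.
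\end{abstract}

\section{Introduction}

Demand response uses prices to move consumption toward the hours in which power is plentiful. With renewable generation, those hours are not known in advance. Prices must then react to the weather, and a user with a limited budget must decide how much to spend before she knows what later power will cost.

Stackelberg games are a standard model for this interaction between utility companies (UCs) and users. A single-period game with competing UCs and budget-constrained users was solved in \cite{maharjan}. Alshehri, Liu, Chen, and Ba\c{s}ar \cite{source} extended it to many periods and obtained a unique equilibrium in closed form, for budgets that make their demand formula feasible. They later added a power allocation game and a distributed pricing algorithm \cite{journal}. In these solutions supply is known and all prices are announced at the outset. Recent results on budgets in electricity markets \cite{perkins} and on seller competition in Fisher markets \cite{litang} are also static.

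Two questions are therefore left. First, Stackelberg plans are often time inconsistent \cite{simaan}. Would the UCs keep to this one if they could revise it? Second, do uniqueness and cheap computation survive when supply is uncertain? There is reason to expect so. All users have the same preferences, and under certainty their demands are gross substitutes, which gives unique prices \cite{abh} that can be approximated in polynomial time \cite{cpv}.

We answer both questions in a closed-loop version of the game of \cite{source}, in which UCs choose their sales period by period and users have no minimum energy requirement.
\begin{itemize}
\item Under certainty, the UCs keep to the plan, whatever the budgets. Under uncertainty they still sell all their power, provided that there is one budget class or the UCs are identical (Theorem~\ref{leaders}).
\item The prices that sell all power are unique, for any finite tree of supply scenarios, if there are at most two budget classes or the richest class is large (Theorem~\ref{unique}).
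\item Our main result is that uncertainty and unequal budgets together destroy both uniqueness and tractability (Theorem~\ref{main}). With identical UCs and three periods of unequal length, three classes can give several equilibria. With many classes and data in binary, approximate market clearing is PPAD-hard.
\end{itemize}

Our market is a sequential one in the sense of Radner \cite{radner}, with money as the only asset. Incomplete markets are known to allow several equilibria \cite{hens}. So are identical preferences, if the common preference is built for the purpose \cite{kirman}. Hardness proofs for Fisher markets \cite{chenteng,vy,dfhm} give different buyers different utilities, and these utilities wire a circuit together. Here the utility is fixed, every user values all goods alike, and the circuit must be built from the supply scenarios and the distribution of budgets. To our knowledge, no hardness result was known under these restrictions.

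Section~\ref{formulation} gives the model, and Section~\ref{game} contains the results and proofs. Section~\ref{numerical} works through two examples, and Section~\ref{conclusion} lists what remains open.

\section{Problem Formulation}\label{formulation}

There are $K$ UCs, $N$ users, and $T$ periods. Period $t$ has length $\ell_t>0$. Information is described by a finite event tree. Its root $o$ belongs to period~1 and all its leaves belong to period~$T$. A node $s$ has probability $\pi(s)>0$ and the length $\ell(s)$ of its period. At $s$, UC $k$ has power $G_k(s)>0$ available.

A \emph{scenario} $\omega$ is a path from the root to a leaf, and $\E_s$ is the conditional expectation over the children of $s$. The UCs are \emph{identical} if $G_k(s)$ does not depend on $k$. The setting of \cite{source} has one scenario and unit lengths. A period of integer length can be read as a run of unit periods with constant supply and no news.

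\subsection{User-Side}

User $n$ has a budget $B_n>0$ and a parameter $\zeta_n>0$. Given prices $p_k(s)>0$, she solves
\begin{equation}\label{user}
\begin{aligned}
\max_{d_n\ge0}\quad&\sum_s\pi(s)\ell(s)\sum_k\ln\big(\zeta_n+d_{n,k}(s)\big)\\
\text{s.t.}\quad&\sum_{s\in\omega}\ell(s)\sum_kp_k(s)d_{n,k}(s)\le B_n\quad\forall\,\omega .
\end{aligned}
\end{equation}
The solution is unique, and $d_n/\zeta_n$ depends on $n$ only through $b_n=B_n/\zeta_n$.

Users with the same $b_n$ form a \emph{budget class}. They can be merged by adding their $\zeta_n$ and $B_n$. Conversely, a user with integer $\zeta_n$ acts like $\zeta_n$ users with utility $\ln(1+d)$ and budget $b_n$. We therefore call $\zeta_n$ the size of class $n$. Write $Z=\sum_n\zeta_n$ and $B=\sum_nB_n$, and let $\zeta^+$ be the size of the class with the largest $b_n$.

A \emph{clearing equilibrium} is a system of positive prices at which $\sum_nd_{n,k}(s)=G_k(s)$ for all $k$ and $s$.

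\subsection{Company-Side}

In \cite{source}, a UC chooses prices at which its sales do not exceed its power. We let it choose the sales directly, so that the constraint holds after any deviation. At node $s$, having seen the whole history, the UCs simultaneously release amounts $q_k(s)\in(0,G_k(s)]$. Prices and purchases are then formed, and the next node is drawn.

A \emph{closed-loop Stackelberg equilibrium} specifies releases after every history, and prices and purchases after every history and every choice of current releases. It must satisfy two conditions.
\begin{enumerate}
\item[(F)] After every history and every choice of current releases, the resulting play sells exactly what is released. At the prices of that play, each user's purchases solve \eqref{user} on the current subtree with her remaining budget.
\item[(L)] After every history, no UC can raise its expected revenue by changing its own releases.
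\end{enumerate}
Users whose money has run out buy nothing and are ignored.

\section{The Stackelberg Game}\label{game}

\subsection{Followers-Side Analysis}

For $\theta\in\mathbb{R}^N_{>0}$ and $g>0$, define
\begin{equation}\label{P}
P_\theta(g)=\max_{\emptyset\ne I\subseteq\{1,\dots,N\}}
\frac{\sum_{n\in I}\zeta_n\theta_n}{g+\sum_{n\in I}\zeta_n}.
\end{equation}
This function is nondecreasing and homogeneous of degree one in $\theta$, and strictly decreasing in $g$.

\begin{lemma}\label{kkt}
\begin{enumerate}
\item Demands solve \eqref{user} if and only if there are numbers $\theta_n(s)>0$ such that
\begin{gather}
d_{n,k}(s)=\zeta_n\big(\theta_n(s)/p_k(s)-1\big)^+,\label{demand}\\
1/\theta_n(s)=\E_s[1/\theta_n]\quad\text{at non-leaves},\label{mart}\\
\sum_{s\in\omega}\ell(s)\sum_k\big(\theta_n(s)-p_k(s)\big)^+=b_n\quad\forall\,\omega.\label{budget}
\end{gather}
\item Total demand from UC $k$ at $s$ equals $g>0$ if and only if $p_k(s)=P_{\theta(s)}(g)$.
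\item With one scenario, $\theta$ is constant in time. If $\theta$ and $\theta'$ belong to clearing equilibria for data $(b,G)$ and $(b',G')$, where $b'\ge ab$ for some $a>0$ and $G'\le G$, then $\theta'\ge a\theta$. In particular, $\theta$ is unique and continuous in $b>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Let $\mu_\omega\ge0$ be the multipliers in \eqref{user}, and put $1/\theta_n(s)=\zeta_n\sum_{\omega\ni s}\mu_\omega/\pi(s)$. Marginal utility is positive at every leaf, so every $\mu_\omega$ is positive and every budget constraint binds. The Karush--Kuhn--Tucker conditions, which are necessary and sufficient, then become \eqref{demand}--\eqref{budget}.

2) Demand at price $p$ equals $g$ exactly when $gp=\max_I\sum_{n\in I}\zeta_n(\theta_n-p)$.

3) We use the ratio argument for gross substitutes \cite{abh}. Let $a'=\min_n\theta'_n/\theta_n$, attained at $n$. By \eqref{P}, $p'\ge a'p$. Then \eqref{budget} gives $b'_n\le a'b_n$, so $a'\ge a$.
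\end{proof}

The number $\theta_n(s)$ is the price above which user $n$ buys nothing at $s$. Its reciprocal measures her marginal utility of money.

\begin{theorem}\label{exist}
\begin{enumerate}
\item A clearing equilibrium always exists.
\item With one budget class it is unique, and
\begin{equation}\label{closed}
p_k(s)=\frac{X(s)}{(G_k(s)+Z)A(s)}.
\end{equation}
Here $X(s)$ is the users' total money on reaching $s$, and
$$A(s)=\ell(s)\sum_k\frac{G_k(s)}{G_k(s)+Z}+\E_s[A],$$
with $\E_s[A]=0$ at a leaf.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Demand is continuous in positive prices. For small $\epsilon>0$, the map
$$p_k(s)\mapsto\max\Big\{\epsilon,\ \frac{p_k(s)}{G_k(s)}\sum_nd_{n,k}(s)\Big\}$$
sends the box with sides $[\epsilon,B/\min_{k,s}\ell(s)G_k(s)]$ into itself. It has a fixed point by Brouwer's theorem. There demand is at most supply, with equality wherever the price exceeds $\epsilon$.

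Suppose $p_k(s)=\epsilon$. Then $\theta_1(s)\le\epsilon(1+G_k(s)/\zeta_1)$. By \eqref{mart}, $\theta_1\le\theta_1(s)/\pi(s)$ at all ancestors of $s$, and $\theta_1$ is nonincreasing along some path from $s$ to a leaf. For small $\epsilon$, this scenario violates \eqref{budget}.

2) Here $P_\theta(g)=Z\theta/(g+Z)$, so it suffices to show $X(s)=Z\theta(s)A(s)$. This holds at leaves. If it holds at the children of $s$, then by \eqref{mart} the money carried forward from $s$ is $Z\theta(s)\E_s[A]$. Adding the spending at $s$ completes the induction.
\end{proof}

With one scenario and unit lengths, \eqref{closed} gives the prices of \cite[Theorem 2]{source}.

\subsection{Leaders-Side Analysis}

\begin{theorem}\label{leaders}
Let $K\ge2$, and assume at least one of the following.
\begin{enumerate}
\item There is one scenario.
\item There is one budget class.
\item The UCs are identical.
\end{enumerate}
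Then the outcomes of closed-loop Stackelberg equilibria are exactly the clearing equilibria.
\end{theorem}

\begin{proof}
Total revenue is fixed, so a UC can gain only what its rivals lose. This observation is also used in \cite{litang}. Fix a node $s$ and the remaining budgets, with total $X$. Consider any clearing equilibrium of the subtree with releases $q$ at $s$ and full releases afterwards.

\emph{Claim.} There are numbers $V_k$ with sum $X$, independent of $q$ and of the equilibrium chosen, such that a UC with $q_k=G_k(s)$ earns at least $V_k$. It earns strictly more if a rival withholds power.

In case 1), let $V_k$ and $\theta^*$ correspond to full release. Lemma~\ref{kkt} gives $\theta\ge\theta^*$, so no price falls. Under full release, a user $n$ with the largest $\theta^*_n$ buys from every UC in every period. If a rival withholds, one price rises strictly, and \eqref{budget} forces $\theta_n>\theta^*_n$. Then all prices rise strictly by \eqref{P}, and so does the revenue of UC $k$.

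In case 2), the remaining budgets per unit of size stay equal after every history. Let $V_k$ again correspond to full release. By the proof of Theorem~\ref{exist}, the present and future revenue of UC $k$ is $\theta(s)$ times a positive constant that does not depend on its rivals' releases. Also $\theta(s)=X/(ZA(s))$, where $A(s)$ is computed with $q$. Withholding lowers $A(s)$ strictly.

In case 3), take $V_k=X/K$. After $s$ all UCs earn the same. At $s$, UC $k$ earns $\ell(s)\sum_n\zeta_n(\theta_n(s)-P_{\theta(s)}(q_k))^+$. For the common $\theta(s)$, this is strictly increasing in $q_k$. The claim follows.

Take a closed-loop equilibrium, and assume by backward induction that releases are full after all longer histories. Each UC can secure $V_k$, so each earns exactly $V_k$. If one withheld, another would earn strictly more by releasing everything. Hence all releases are full, and the outcome is a clearing equilibrium.

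Conversely, take a clearing equilibrium as the initial plan, and let the UCs always release everything. Follow the current plan while they do so. After a deviation, replace the plan by a clearing equilibrium of the subtree for the actual current releases and full later releases. One exists by Theorem~\ref{exist}. A clearing equilibrium restricts to one on every subtree, so (F) holds. A one-time deviator leaves each rival $j$ at least $V_j$ and cannot gain. Since the horizon is finite, (L) follows.
\end{proof}

In particular, the plan of \cite{source} needs no commitment in this game. Whenever its demand formula is nonnegative, it is the clearing equilibrium, and hence the only closed-loop outcome.

\subsection{Existence and Uniqueness of the Stackelberg Equilibrium}

Theorems~\ref{exist} and~\ref{leaders} give a closed-loop equilibrium in each of the three cases above. In those cases its outcome is unique whenever the next theorem applies.

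\begin{theorem}\label{unique}
Each of the following conditions implies that the clearing equilibrium is unique.
\begin{enumerate}
\item There is one scenario.
\item The UCs are identical and $T=2$.
\item There are at most two budget classes.
\item $G_k(s)\,(1/\zeta^+-4/Z)<2$ for all $k$ and $s$. This holds for all supplies if $\zeta^+\ge Z/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1) is in Lemma~\ref{kkt}. For the other parts, merge the users of each class, and let $(p,\theta)$ and $(p',\theta')$ be two equilibria.

2) Identical UCs have equal prices. Suppose $p(o)<p'(o)$. In the first equilibrium less is spent at the root and more is saved, so $p>p'$ at every leaf. Some user $n$ spends less at the root in the first equilibrium, which gives $\theta_n(o)<\theta'_n(o)$. She spends more at every leaf, which gives $\theta_n>\theta'_n$ there. This contradicts \eqref{mart}. So the root prices agree, and they determine total savings and the leaf prices.

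3) One class is covered by Theorem~\ref{exist}. For two classes we use an induction suggested by two-player routing on series-parallel graphs \cite{bfhh}. For $\delta\in\mathbb{R}^2$, let $C(\delta)$ consist of the $u\in\mathbb{R}^2$ such that, for $n=1,2$,
\begin{align*}
u_n>0,\ u_1+u_2\ge0&\ \Longrightarrow\ \delta_n>0,\\
u_n<0,\ u_1+u_2\le0&\ \Longrightarrow\ \delta_n<0.
\end{align*}
If $\delta$ has signs $(+,+)$, this set is $\{u_1+u_2>0\}\cup\{0\}$. For $(+,-)$ it is $\{u_1\ge0\ge u_2\}$. The opposite signs give the negatives of these sets. If $\delta$ has zeros, $C(\delta)$ is the intersection over all ways of replacing them by signs. Thus $C(\delta)$ is closed under addition, and $u,-u\in C(\delta)$ implies $u=0$.

Put $\delta(s)=\theta'(s)-\theta(s)$. Let $x(s)\in\mathbb{R}^2$ be the change in the two classes' spending at $s$, from the first equilibrium to the second. Let $z(s)$ be the change in the money they carry forward from $s$.

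We first show $x(s)\in C(\delta(s))$. Suppose $x_1>0$ and $x_1+x_2\ge0$, but $\delta_1\le0$. By \eqref{P}, $\theta_1-P_\theta(g)$ is nondecreasing in $\theta_1$ and nonincreasing in $\theta_2$. So $\delta_2>0$ would give $x_1\le0$. If $\delta_2\le0$, no price rises. Total revenue does not fall, so all prices are unchanged, and again $x_1\le0$. The other implications follow by symmetry.

Next, $z(s)\in C(\delta(s))$ by backward induction. At a leaf, $z(s)=0$. Otherwise, for every child $s'$,
$$z(s)=x(s')+z(s')\in C(\delta(s')).$$
A strict sign shared by all $\delta_n(s')$ passes to $\delta_n(s)$ by \eqref{mart}, which completes the step.

At the root $x+z=0$, so $x=z=0$. The same then holds at its children, and so on down the tree. Each class therefore spends the same at every node in both equilibria. Lemma~\ref{kkt}.3, applied to each node as a one-period market, gives $p=p'$.

4) We first order the users within one equilibrium. If user $n$ reaches $s$ with more money per unit of size than user $j$, then $\theta_n(s)>\theta_j(s)$. Otherwise she would also carry more forward. That is impossible at a leaf, and elsewhere it contradicts \eqref{mart} by backward induction. The same fact, applied to the children, shows that she carries forward at least as much as $j$. Once their money is equal, so are their later purchases per unit of size. Hence the richest class buys the most per unit of size, and has the largest $\theta$, at every node.

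We now prove a monotonicity inequality of the kind used by Rosen \cite{rosen}. Fix a node and a UC with supply $g$. Move $\lambda=1/\theta$ linearly from its value in the first equilibrium to its value in the second, with total change $\Delta\lambda$. The richest class keeps the largest $\theta$. Put $p=P_\theta(g)$ and
$$\phi=\sum_n\Delta\lambda_n\,\zeta_n(\theta_n-p)^+.$$
The segment splits into finitely many intervals with a constant set of buyers. On one of them, let $M$ be the total size of the buyers. Let $\langle\cdot\rangle$ be the size-weighted average over them, with associated norm $\|\cdot\|$. Put $\gamma=g/M$, $h_n=\theta_n/p>1$, and $u_n=\dot\theta_n/\theta_n$. Differentiation gives
$$-\dot\phi/M=\|u\|^2-\frac{\langle u/h\rangle\langle uh\rangle}{1+\gamma}.$$
The largest eigenvalue of the quadratic form $\langle u/h\rangle\langle uh\rangle$ is $\frac12(1+\|h\|\,\|1/h\|)\le\frac12(1+\|h\|)$. Market clearing gives $\langle h-1\rangle=\gamma$ and
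$$h_n-1\le g/\zeta^+<2+4g/Z\le2+4\gamma.$$
Therefore $\|h\|^2<1+2\gamma+\gamma(2+4\gamma)=(1+2\gamma)^2$. It follows that $\dot\phi<0$ unless $u=0$, in which case $\dot\phi=\dot p=0$. So the total change of $\phi$ is nonpositive, and it is zero only if the two prices agree.

Sum these changes over UCs and nodes with weights $\pi(s)\ell(s)$. The result is $\sum_n\sum_s\pi(s)\Delta\lambda_n(s)x_n(s)$, where $x_n(s)$ is the change in spending. By \eqref{mart}, $\Delta\lambda_n(s)$ is the conditional expectation of its value at the leaves. By \eqref{budget}, $x_n$ sums to zero along every scenario. The sum is thus zero, and $p=p'$.
\end{proof}

\subsection{Multiplicity and Hardness}

For identical UCs, call a choice of one positive price per node \emph{$\epsilon$-clearing} if the optimal demand from each UC is everywhere between $1-\epsilon$ and $1+\epsilon$ times its supply.

\begin{theorem}\label{main}
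Fix $K\ge2$. Consider markets with identical UCs, $T=3$ periods of integer lengths, and integer class sizes, in which all uncertainty is resolved at the start of period~2.
\begin{enumerate}
\item For every $\kappa>1$, some such market with three classes and four scenarios has two closed-loop Stackelberg equilibria whose prices at one node differ by a factor greater than $\kappa$.
\item Given such a market with rational data in binary, and an integer $L$ in unary, it is PPAD-hard to find $(1/L)$-clearing prices.
\end{enumerate}
\end{theorem}

The idea is that the classes meet in different groups in different scenarios. The savings of one group then determine what money is worth to another. We first show which equations can be imposed on savings in this way.

Let $Y_n\ge0$ be the money that class $n$ keeps after period~1, divided by $K$. Put $S_n=Y_1+\dots+Y_n$ and $S_0=0$. Fix an integer $r$ with $1\le r\le N$. We use two types of scenario, each with \emph{levels} $\tau_n(Y)$.

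\emph{Type I$(i,j)$}, for $1\le i\le j\le N$, has $\tau_n=S_j$ for $n\le i$, and $\tau_n=\infty$ otherwise.

\emph{Type II$(i)$}, for $1\le i\le N-r$, has
$$\tau_n=\begin{cases}
\min\{S_i,\,S_N/2\},&n\le i,\\
\max\{S_N-S_i,\,S_N/2\},&i<n\le i+r,\\
\infty,&n>i+r.
\end{cases}$$

A \emph{design} is a list of such scenarios with weights $w_\omega>0$, together with targets $c_n>0$. Define
$$F_n(Y)=\sum_\omega w_\omega/\tau^\omega_n(Y).$$

For a large integer $L$, the design gives a market $\mathcal{M}_L$ as follows. Put $U_\omega=L^{3i+1}$ for a scenario with first index $i$, and put $\Lambda=\sum_\omega w_\omega U_\omega$.
\begin{itemize}
\item The period lengths are $\ell_1=L^{3N+1}$, $\ell_2=1$, and $\ell_3=L^{3r}$.
\item Class $n$ has $\zeta_n=L^{-3n}$ and $b_n=K\ell_1\Lambda/c_n$.
\item At the root, each UC has power $L\sum_n\zeta_n/c_n$.
\item Scenario $\omega$ has probability $w_\omega U_\omega/\Lambda$.
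\item In period 2, each UC has energy (length times power) $1/U_\omega$. In period 3, it has energy $L^{-3j-2}$ in type I$(i,j)$, and $1/U_\omega$ in type II$(i)$.
\end{itemize}
Multiplying all $\zeta_n$, $B_n$, and supplies by $L^{3N}$ makes the sizes integers and changes no price. We work with the unscaled market.

\begin{lemma}\label{realize}
\begin{enumerate}
\item Let $\eta>0$, and let $\Gamma\ge2$ bound $N$, $\sum_\omega w_\omega$, $1/\eta$, and all $1/w_\omega$, $c_n$, and $1/c_n$. If $L$ exceeds a fixed polynomial in $\Gamma$, then any $(1/L)$-clearing prices of $\mathcal{M}_L$ give savings $Y$ with
\begin{equation}\label{comp}
\begin{aligned}
F_n(Y)&\le c_n+\eta&&\text{for all }n,\\
F_n(Y)&\ge c_n-\eta&&\text{if }Y_n\ge\eta.
\end{aligned}
\end{equation}
The period-2 prices satisfy $|p^\omega_2/U_\omega-\tau^\omega_1(Y)|\le\eta$.
\item Suppose $Y^*>0$, $F(Y^*)=c$, and $F$ is smooth near $Y^*$ with nonsingular Jacobian at $Y^*$. Then for all large $L$, $\mathcal{M}_L$ has a clearing equilibrium whose savings tend to $Y^*$ as $L\to\infty$.
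\end{enumerate}
\end{lemma}

\begin{proof}
All spending and energy below are per UC. Constants in $O(\cdot)$ are bounded by a polynomial in $\Gamma$. For large $L$ we have $\Lambda\ge1$. We repeatedly use two consequences of \eqref{demand}. The spending of class $n$ in a period is at most $\theta_n$ times the energy sold, and at most $\zeta_n\theta_n$ times the length.

\emph{The root.} In scenario $\omega$, $\theta_n$ has one value $\theta^\omega_n$ in periods 2 and 3. Equation \eqref{mart} at the root reads
\begin{equation}\label{euler}
\Lambda/\theta_n(o)=\sum_\omega w_\omega U_\omega/\theta^\omega_n .
\end{equation}
Revenue cannot exceed the budgets, so the root price satisfies $p_1\le2\Lambda/L$. Hence $\theta_n(o)\le p_1+\Lambda/c_n\le2\Lambda/c_n$. At most $4/U_\omega$ units of energy are sold after the root, so $Y_n\le4\theta^\omega_n/U_\omega$. With \eqref{euler}, this gives
$$Y_n\le\frac{8}{c_n}\sum_\omega w_\omega=O(1).$$
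Every class therefore buys at the root, and $\theta_n(o)=p_1+\Lambda/c_n-L^{3n}Y_n/\ell_1$. Thus
\begin{equation}\label{root}
\Lambda/\theta_n(o)=c_n+O(1/L).
\end{equation}

\emph{The scenarios.} Fix $\omega$ and drop it from the notation. We show that
\begin{equation}\label{est}
\begin{aligned}
p_2/U&=\tau_1+O(1/L),\\
\theta_n/U&\le\tau_n+O(1/L)&&\text{for all }n,\\
U/\theta_n&=1/\tau_n+O(1/L)&&\text{if }Y_n\ge\eta.
\end{aligned}
\end{equation}
Note that $\tau_n\ge Y_n/2$ always. Revenue in each period is at most $S_N=O(1)$, and \eqref{budget} gives
\begin{equation}\label{upper}
\theta_n\le p_2+L^{3n}Y_n,\qquad\theta_n\le p_3+L^{3(n-r)}Y_n.
\end{equation}

In type I$(i,j)$, we have $p_2=O(U)$ and $p_3=O(L^{3j+2})$. A class $n\le j$ has $\theta_n=O(L^{3j+1})$, so it spends $O(1/L)$ in period~3. A class $n>j$ spends at most
$$\zeta_n\theta_n\le L^{-3n}p_3+L^{-3r}Y_n=O(1/L)$$
in period~2. Period-2 revenue is therefore $S_j+O(1/L)$, and so is $p_2/U$.

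For $n\le i$, \eqref{upper} gives $\theta_n\le p_2+O(U/L)$. Now let $Y_n\ge\eta$. If $n\le i$, the class buys in period~2, so $\theta_n>p_2$. If $i<n\le j$, it spends at least $\eta/2$ in period~2, so $\theta_n\ge L^{3n}\eta/2$. If $n>j$, it spends at least $\eta/2$ in period~3, so $\theta_n\ge L^{3j+2}\eta/4$. In the last two cases $U/\theta_n=O(1/L)$. This proves \eqref{est} for type~I.

In type II$(i)$, the revenues in periods 2 and 3 are $p_2/U$ and $p_3/U$ up to $O(1/L)$, and they sum to $S_N$. A class $n>i$ spends at most $L^{-3n}p_3+L^{-3r}Y_n=O(1/L)$ in period~2. More power is sold in period~2 than in period~3, so $p_2<p_3$. These facts give
$$p_2/U\le\min\{S_i,S_N/2\}+O(1/L).$$
If no class $n\le i$ buys in period~3, period-2 revenue is at least $S_i$. If one does, then $p_3<\theta_n\le p_2+O(U/L)$, and period-2 revenue is at least $S_N/2-O(1/L)$. In both cases
$$p_2/U=\tau_1+O(1/L),\qquad p_3/U=\tau_{i+1}+O(1/L).$$
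The second line of \eqref{est} now follows from \eqref{upper}.

Let $Y_n\ge\eta$. If $n\le i$, then $\theta_n>p_2$. If $i<n\le i+r$, the class buys in period~3, so $\theta_n>p_3$. If $n>i+r$, then \eqref{budget} gives $\theta_n\ge L^{3(n-r)}\eta/2\ge UL^2\eta/2$. This proves \eqref{est} for type~II.

\emph{Part 1).} For $Y_n\ge\eta$, equations \eqref{euler}--\eqref{est} give $F_n(Y)=c_n+O(1/L)$. For any $n$, \eqref{euler} and \eqref{root} give $\theta^\omega_n/U_\omega\ge w_\omega/(2c_n)$. The second line of \eqref{est} can therefore be inverted to give $1/\tau^\omega_n\le U_\omega/\theta^\omega_n+O(1/L)$. Summing yields $F_n(Y)\le c_n+O(1/L)$. Take $L$ large enough that all errors are at most $\eta$.

\emph{Part 2).} Let $Y$ range over a small closed ball around $Y^*$. Clear each scenario with the savings $Y$, and clear the root with the rest of the budgets. By Lemma~\ref{kkt}.3, the resulting $\theta$ are continuous in $Y$. They form a clearing equilibrium exactly when \eqref{euler} holds.

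We used \eqref{euler} in deriving \eqref{root} and \eqref{est} only to bound $Y$. So these estimates hold uniformly on the ball, and the right side of \eqref{euler} minus the left converges uniformly to $F-c$. On every small enough ball around $Y^*$, $F-c$ has Brouwer degree $\pm1$. Hence \eqref{euler} has a solution in that ball for all large $L$.
\end{proof}

It is convenient to take differences. Put $F_{N+1}=c_{N+1}=0$, and define
$$D_n=F_n-F_{n+1},\qquad e_n=c_n-c_{n+1}.$$
Type I$(i,j)$ contributes only to $D_i$, and type II$(i)$ only to $D_i$ and $D_{i+r}$. The contributions of a scenario are nonnegative and sum to $w_\omega/\tau^\omega_1$.

\medskip
\noindent\emph{Proof of Theorem~\ref{main}, part 1).}
Take $N=3$, $r=2$, and $0<u\le1$. Use the scenarios II$(1)$, I$(1,2)$, I$(2,2)$, and I$(2,3)$, with respective weights
$$1,\qquad w=\frac6u-3,\qquad3,\qquad w'=\frac{4(u+6)}{2-u}.$$
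Where $S_1<S_3/2$, we have
\begin{gather*}
D_1=\frac1{S_1}-\frac1{S_3-S_1}+\frac w{S_2},\\
D_2=\frac3{S_2}+\frac{w'}{S_3},\qquad D_3=\frac1{S_3-S_1}.
\end{gather*}
These take the same values at $S=(u,6,u+6)$ and at $S=(2,3,8)$. Both points have $Y>0$. Let $c$ be the common value of $F$.

The equations for $D_3$ and $D_2$ have a nonsingular Jacobian in $(S_2,S_3)$. Eliminating these two variables leaves
$$\frac1{S_1}-\frac{ww'/3}{S_1+6}=\text{constant}.$$
Clearing denominators gives a nonzero polynomial of degree at most two. Its roots $u$ and $2$ are distinct, and hence simple. So $F$ has nonsingular Jacobian at both points.

By Lemma~\ref{realize}, $\mathcal{M}_L$ has two clearing equilibria for large $L$. The ratio of their period-2 prices in scenario II$(1)$ tends to $2/u$. Both are closed-loop outcomes by Theorem~\ref{leaders}. Choose $u<2/\kappa$.\hfill$\blacksquare$

\medskip
\noindent\emph{Proof of Theorem~\ref{main}, part 2).}
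We reduce from the threshold games of \cite{pp}. There is a rational constant $\varepsilon_0\in(0,1)$ for which the following problem is PPAD-hard \cite{pp,pure}. Given a directed graph on $\{1,\dots,m\}$, find $\hat x\in[0,1]^m$ such that, for every $v$,
\begin{equation}\label{threshold}
\begin{aligned}
\textstyle\sum_{u\to v}\hat x_u>\frac12+\varepsilon_0&\ \Longrightarrow\ \hat x_v\le\varepsilon_0,\\
\textstyle\sum_{u\to v}\hat x_u<\frac12-\varepsilon_0&\ \Longrightarrow\ \hat x_v\ge1-\varepsilon_0.
\end{aligned}
\end{equation}

\emph{Step 1: the design.} Put $r=2m$, $N=4m+3$, and
$$\rho=\frac{\varepsilon_0}{8m},\qquad\eta=\frac\rho{N^2},\qquad Q=\frac{2(N^2+1)}{\varepsilon_0}.$$
Vertex $v$ owns the two \emph{free} indices $2v$ and $\bar v=2v+r$. The first stores its value, and the second stores a copy that poorer classes can read. All other indices are \emph{pinned}, including $1$, $N$, and both neighbors of each free index. Let
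$$\alpha_v=\tfrac12\big((N-2v)^2-1\big),\qquad\beta_v=\tfrac12(\bar v^2-1).$$

For each vertex $v$, include II$(2v)$ with weight $\alpha_v$, and I$(\bar v,\bar v)$ with weight $\beta_v$. For each edge $u\to v$, include I$(2v,\bar u)$ with weight $Q\beta_u$. Set
\begin{align*}
e_{\bar v}&=\frac{\alpha_v}{N-2v+1}+\frac{\beta_v}{\bar v-1},\\
e_{2v}&=Q\Big(\sum_{u\to v}\frac{\beta_u}{\bar u-1}-\frac12\Big).
\end{align*}
Let $W_0$ be the total weight so far, and put
$$C_0=2NW_0+\sum_{n\text{ free}}|e_n|,\qquad H=\frac{2N^2(C_0+1)}{\eta}.$$
For each pinned $n$, include I$(n,n)$ with weight $H$, and set $e_n=H/n$.

The targets $c_n=\sum_{l\ge n}e_l$ satisfy $1\le c_n\le NH-1$. All quantities bounded by $\Gamma$ are polynomial in $m$, so we may take $L$ polynomial in $m$. Then $\mathcal{M}_L$ can be written down in polynomial time.

Take any $(1/L)$-clearing prices. For $j\le l$, the sum
$$\Sigma(j,l)=\sum_{n=j}^l(D_n-e_n)$$
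equals $(F_j-c_j)-(F_{l+1}-c_{l+1})$. So \eqref{comp} gives
\begin{align}
\Sigma(j,l)&\ge-2\eta&&\text{if }Y_j\ge\eta,\label{R1}\\
\Sigma(j,l)&\le2\eta&&\text{if }l=N\text{ or }Y_{l+1}\ge\eta.\label{R2}
\end{align}

\emph{Step 2: $|S_n-n|\le\eta$ for pinned $n$.} From $H/S_1\le F_1\le NH$ we get $S_1\ge1/N$. Every level is then at least $1/(2N)$, and hence
$$\sum_{n\text{ free}}|D_n-e_n|\le C_0.$$
For pinned $n$, we have $D_n-e_n=H(1/S_n-1/n)$. This is below $-(C_0+1)$ if $S_n>n+\eta$, and above $C_0+1$ if $S_n<n-\eta$.

Suppose $n$ is the smallest pinned index with $S_n>n+\eta$. Let $n'$ be the preceding pinned index, or $0$ if there is none. Then $S_n-S_{n'}>n-n'$, so $Y_j>1$ for some $n'<j\le n$. But $\Sigma(j,n)<-1$, contrary to \eqref{R1}.

Suppose $n$ is the largest pinned index with $S_n<n-\eta$. If $n=N$, put $l=N$. Otherwise let $n'$ be the next pinned index. Then $S_{n'}-S_n>n'-n$, so $Y_{l+1}>1$ for some $n\le l<n'$. In both cases $\Sigma(n,l)>1$, contrary to \eqref{R2}.

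\emph{Step 3: the copies are accurate.} Define
\begin{align*}
x_v&=\alpha_v\Big(\frac1{N-S_{2v}}-\frac1{N-2v+1}\Big),\\
z_v&=\beta_v\Big(\frac1{\bar v-1}-\frac1{S_{\bar v}}\Big).
\end{align*}
Each is an increasing function of one $S_n$ with $n$ free. It equals $0$ at $S_n=n-1$ and $1$ at $S_n=n+1$, and its slope is at most $N^2/2$ for $|S_n-n|\le2$. By Step~2, both $x_v$ and $z_v$ lie in $[-\rho,1+\rho]$. The variable is at most $\rho$ if $Y_n<\eta$, and at least $1-\rho$ if $Y_{n+1}<\eta$.

Step~2 also gives $S_{2v}<S_N/2$. Therefore
$$D_{\bar v}=\frac{\alpha_v}{S_N-S_{2v}}+\frac{\beta_v}{S_{\bar v}},$$
and $D_{\bar v}-e_{\bar v}$ is within $\rho$ of $x_v-z_v$.

If $z_v>x_v+2\rho$, then $z_v>\rho$, so $Y_{\bar v}\ge\eta$. But $D_{\bar v}-e_{\bar v}<-\rho$, contrary to \eqref{R1}. In the same way, $z_v<x_v-2\rho$ contradicts \eqref{R2}. Hence $|z_v-x_v|\le2\rho$.

\emph{Step 4: decoding.} The period-2 price in scenario II$(2v)$ determines $S_{2v}$ to within $\eta$. Insert this estimate in the formula for $x_v$, and truncate the result to $[0,1]$. This gives $\hat x_v$ with $|\hat x_v-x_v|\le2\rho$ and $|\hat x_v-z_v|\le4\rho$. So $\sum_{u\to v}\hat x_u$ and $\sum_{u\to v}z_u$ differ by at most $\varepsilon_0/2$. By construction,
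$$D_{2v}-e_{2v}=Q\Big(\frac12-\sum_{u\to v}z_u\Big)+g_v,$$
where $g_v$ is the contribution of II$(2v)$ and $0\le g_v\le\alpha_v/S_{2v}\le N^2$.

If $\sum_{u\to v}\hat x_u>\frac12+\varepsilon_0$, then $D_{2v}-e_{2v}<-1$. By \eqref{R1}, $Y_{2v}<\eta$, and so $\hat x_v\le3\rho\le\varepsilon_0$. If $\sum_{u\to v}\hat x_u<\frac12-\varepsilon_0$, then $D_{2v}-e_{2v}>1$. By \eqref{R2}, $Y_{2v+1}<\eta$, and so $\hat x_v\ge1-\varepsilon_0$. Thus $\hat x$ satisfies \eqref{threshold}, and it is computed from the prices in polynomial time.\hfill$\blacksquare$

\begin{remark}
Unless all of PPAD can be solved in polynomial time, no price adjustment scheme, centralized or distributed, reaches $\epsilon$-clearing prices in all these markets in time polynomial in the input size and $1/\epsilon$.
\end{remark}

\begin{remark}\label{insurance}
The difficulty comes from enforcing the budget in every scenario. If it need only hold in expectation, each user has one multiplier. The market is then a one-scenario market with lengths $\pi(s)\ell(s)$. Its clearing equilibrium is unique, and is obtained by minimizing over $(\theta,p)$ the convex function
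\begin{multline*}
\sum_{s,k}\frac{\pi(s)\ell(s)}2\Big[\sum_n\zeta_n\big((\theta_n-p_k(s))^+\big)^2\\
+G_k(s)p_k(s)^2\Big]-\sum_nB_n\theta_n .
\end{multline*}
Indeed, the stationarity conditions are the budget and clearing equations. This is a convex quadratic program, solvable in polynomial time \cite{ktk}.
\end{remark}

\section{Numerical Results}\label{numerical}

The four-period example of \cite{source} has five users with $\zeta_n=1$, and no UC has more than $8$ units of power in any period. For this population, condition 4) of Theorem~\ref{unique} holds whenever all $G_k(s)<10$. The clearing equilibrium therefore stays unique for all budgets, under any uncertainty that respects this bound.

For a market with several equilibria, take $u=1$ in the proof of Theorem~\ref{main}.1. The weights are $1,3,3,28$, and the targets are $c=(6,\frac{14}3,\frac16)$. The eliminated equation is $S_1^2-3S_1+2=0$. The two limiting savings vectors are $(1,5,1)$ and $(2,1,5)$. The table gives the limits, as $L\to\infty$, of the probabilities and of the scaled prices $p_2^\omega/U_\omega$.

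\begin{center}
\begin{tabular}{lcccc}
\hline
Scenario&II$(1)$&I$(1,2)$&I$(2,2)$&I$(2,3)$\\
\hline
Probability&$0$&$0$&$3/31$&$28/31$\\
First equilibrium&$1$&$6$&$6$&$7$\\
Second equilibrium&$2$&$3$&$3$&$8$\\
\hline
\end{tabular}
\end{center}

The two equilibria arise from a feedback loop. When the middle class saves more, the price in I$(1,2)$ rises, and the poor save less. The rich adjust so that $Y_2+Y_3$ stays fixed, and total savings fall. This lowers the price in I$(2,3)$, which makes saving more attractive to the middle class. Rare scenarios thus sustain different prices in the likely ones.

\section{Conclusions and Future Directions}\label{conclusion}

In the model studied here, unequal budgets alone, or uncertain supply alone, leave a unique closed-loop outcome with no withholding. Together they can produce several equilibria and make market clearing PPAD-hard, although all users share one utility function. Uniqueness of clearing prices is guaranteed with two budget classes and can fail with three. Enforcing budgets only in expectation restores both uniqueness and polynomial-time computation of clearing prices.

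Three questions remain open. Our constructions use widely separated class sizes, period lengths, and probabilities, and we do not know whether hardness persists with polynomially bounded data. Theorem~\ref{leaders} does not cover unequal UCs that face both uncertainty and unequal budgets. Finally, the minimum energy constraints of \cite{source} have yet to be included in the closed-loop game.

\end{document}
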